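# AN $L_\infty$ EXACT PENALTY METHOD FOR SEMI-INFINITE PROGRAMMING WITH OPTIMAL DIMENSION-FREE ORACLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.**

An $L_\infty$ exact penalty algorithm for nonconvex semi-infinite programming is given which needs only one exact global maximizer of the constraint at each trial point. On any $C^1$ problem, if the penalty parameter changes finitely often, every cluster point is feasible and stationary. The set of maximizers may be infinite. Suppose further that the parameter is fixed, the penalty function is bounded below, and the gradients with respect to the variables are bounded, Lipschitz in the variables, and uniformly $C^\beta$ in the index $t\in[0,1]^p$. Then an $\epsilon$-critical point is found after $O(\epsilon^{-2-2p/(p+2\beta)})$ maximizations and evaluations, whatever the number of variables. For all $p$ and $\beta$ this improves on the order $\epsilon^{-4}$ obtainable from weak convexity. When the number of variables is large, no deterministic or randomized algorithm using the same information has a better order.

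## 1 Introduction.

The Semi-Infinite Programming (SIP) problem studied here is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T, \tag{1}$$

where $T\subset\mathbb R^p$ is compact, and $f$ and $g$ are continuously differentiable. Much of the work in solving (1) goes into maximizing $g(x,\cdot)$ over $T$. This paper concerns how often that must be done.

Price and Coope [17, theorem 5.2] showed that the cluster points of a sequential quadratic programming method are critical points of an $L_\infty$ exact penalty function. They assume bounded iterates, finitely many changes to the penalty parameters, and finitely many global maximizers at each $x$. Their subalgorithm must find all these maximizers, and also their continuations at nearby points. The theorem gives no rate.

Convergence without the finiteness assumption is known for other methods [9,16], most recently for an exact penalty method of Bigi and Tomassini [1]. The rates known to me for problems with Lipschitz gradients are as follows.

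- The penalty function is weakly convex, so $O(\epsilon^{-4})$ maximizations give a nearly stationary point [5,8]. Li and Pan [10] proved that deterministic methods cannot improve this order on general weakly convex functions.
- Cutting plane methods give a better power of $\epsilon$, at the price of a factor $n$ [6].
- Linearizing every constraint takes $O(\epsilon^{-2})$ iterations [7]. On a grid which resolves the constraint to accuracy $\epsilon^2$ (see [20]), this costs $O(\epsilon^{-2-p})$ evaluations.
- Other bounds require concavity or a Polyak–Łojasiewicz condition in $t$ [13,14], or a function with finitely many smooth pieces [11].

The present paper modifies the algorithm of [17] so that one maximizer per trial point suffices (theorem 5.2), and determines the best possible rate. For a fixed penalty parameter, and under the smoothness and boundedness conditions of theorem 5.3, the number of maximizations and evaluations required is of exact order

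$$\epsilon^{-2-2p/(p+2\beta)},$$

where $\beta$ is the smoothness of $\nabla_xg$ as a function of $t$. The upper bound is independent of $n$, and the algorithm is not told $\beta$ or any Lipschitz constant. The lower bound (theorem 6.1) holds for randomized algorithms when $n$ is large. For Lipschitz gradients and $p=1,2,3$, the dimension-free exponents $3,4,4$ listed above become $8/3,\ 3,\ 16/5$. Arithmetic on subproblems, and the work inside each maximization, are not counted.

Several ideas are borrowed. The trial steps come from a regularized form of the inscribed ellipsoid method [21], whose volume argument is adapted in proposition 3.2. The regularized objective is a Gaussian relative entropy, as in confidence-weighted learning [4]. The exponent reflects the rate $k^{-1/2-\beta/p}$ for $k$-term approximation from a smoothly parametrized family [12,19]. Orthogonal greedy methods attain that rate [18], but their coefficients may be negative and so cannot serve as multipliers. The lower bound combines a chain of hidden directions [3] with a sign-guessing problem of the type in [2,15].

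## 2 The penalty function problem.

The penalty function is

$$\phi(x)=f(x)+\mu\theta(x),\qquad \theta(x)=\max_{t\in T}[g(x,t)]_+,\qquad \mu>0 .$$

A point is *critical* if no directional derivative of $\phi$ there is negative. It is *stationary* for (1) if it is feasible and satisfies the Karush–Kuhn–Tucker conditions. In [17] a further term $\frac12\nu\theta^2$ is allowed. A feasible critical point of $\phi$ remains critical when this term is added, so it is omitted.

Adjoin an isolated index $\circ$ to $T$, and put

$$T_+=T\cup\{\circ\},\qquad G_\circ=f,\qquad G_t=f+\mu g(\cdot,t)\quad(t\in T).$$

Then $\phi=\max_{t\in T_+}G_t$. At a given point $x$ write

$$a_t=\nabla G_t(x),\qquad b_t=\phi(x)-G_t(x)\ge0 .$$

Unmarked norms are Euclidean. *Weights* are non-negative, finitely supported, and sum to one.

**Definition 2.1** A point $x$ is *$\epsilon$-critical* iff there are weights $\lambda$ on $T_+$ with

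$$\Big\|\sum_t\lambda_ta_t\Big\|\le\epsilon,\qquad \sum_t\lambda_tb_t\le\epsilon^2. \tag{2}$$

It is *regular* iff some $u\in\mathbb R^n$ satisfies $g(x,t)+u^T\nabla_xg(x,t)<\theta(x)$ for all $t\in T$. $\square$

At feasible points this is the regularity condition of [17].

Condition (2) implies the near stationarity used in [5,8,10]. Indeed, let each $\nabla G_t$ be $L$-Lipschitz. The function $\phi+L\|\cdot-x\|^2$ is $L$-strongly convex, and by (2) it is at least $\phi(x)-\epsilon^2-\epsilon^2/(2L)$. Its minimizer $\hat x$ therefore satisfies $2L\|\hat x-x\|\le2\epsilon\sqrt{2L+1}$, and the left side is the norm of the gradient of the Moreau envelope.

**Proposition 2.2**

1. If (2) holds with $\lambda_\circ\ge\frac12$, then
$$\Big\|\nabla f+\sum_{t\in T}\mu\lambda_t\nabla_xg(x,t)\Big\|\le\epsilon,\qquad \theta(x)\le\frac{2\epsilon^2}{\mu},\qquad \sum_{t\in T}\mu\lambda_t|g(x,t)|\le\epsilon^2 .$$
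2. For fixed $\mu$, a limit $x^*$ of such points with $\epsilon\to0$ is stationary for (1) and critical for $\phi$.
3. Each regular point has a neighbourhood on which (2), with $\epsilon\le1$, implies a bound on $\mu(1-\lambda_\circ)$ independent of $\mu$.

**Proof.** The second inequality of (2) reads

$$\mu\lambda_\circ\theta+\sum_{t\in T}\mu\lambda_t\big(\theta-g(x,t)\big)\le\epsilon^2. \tag{3}$$

Item 1 follows, using $|g|\le(\theta-g)+\theta$ and $1-\lambda_\circ\le\lambda_\circ$.

In item 2, $x^*$ is feasible by item 1. By Carathéodory's theorem, $n+2$ indices suffice in (2). Compactness then gives weights satisfying (2) at $x^*$ with $\epsilon=0$, and these are the Karush–Kuhn–Tucker conditions. Also $\phi\ge\sum\lambda_tG_t$, with equality at $x^*$, where the right side has zero gradient. Hence $x^*$ is critical.

Near a regular point there are fixed $u$ and $\kappa>0$ with $g+u^T\nabla_xg\le\theta-\kappa$ for all $t\in T$. Multiplying by $\mu\lambda_t$, summing, and using (2) and (3) gives

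$$\kappa\mu(1-\lambda_\circ)\le1+\|u\|\,(1+\|\nabla f(x)\|).\qquad\square$$

## 3 Centres of the approximating polyhedra.

Linearizing finitely many $G_t$ yields a polyhedron of promising steps. This section defines a centre for such a polyhedron, and a potential which rises by a fixed amount whenever the centre is cut off.

For $c\in\mathbb R^n$ and positive definite $\Sigma$, let

$$E(c,\Sigma)=\{c+\Sigma^{1/2}w:\|w\|\le1\},\qquad J(c,\Sigma)=\|c\|^2+\operatorname{tr}\Sigma-\log\det\Sigma-n .$$

Note that $J(c,\Sigma)\ge\|c\|^2$.

**Definition 3.1** For a polyhedron $P$ with non-empty interior, $J(P)$ is the least value of $J(c,\Sigma)$ subject to $E(c,\Sigma)\subseteq P$. The minimizing $c$ is the *centre* of $P$. $\square$

The ellipsoid satisfies the constraint $a^Tu\le b$ iff $a^Tc+\|\Sigma^{1/2}a\|\le b$. In the variables $(c,\Sigma^{1/2})$ this is a convex programme, whose objective is strictly convex with compact level sets. The minimizer therefore exists and is unique.

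**Proposition 3.2** Let $P'\subseteq P$ be polyhedra with non-empty interiors. If the centre of $P$ is not in $P'$, then

$$J(P')-J(P)\ge2\log\tfrac98>\tfrac15 .$$

**Proof.** Let $(c,\Sigma)$ and $(c',\Sigma')$ be the two minimizers. Put

$$B=\Sigma^{1/2},\qquad S=(B^{-1}\Sigma'B^{-1})^{1/2},\qquad \bar c=\tfrac12(c+c'),\qquad d=\tfrac12(c'-c).$$

Take any constraint $a^Tu\le b$ of $P$, and let $q=Ba$ and $h=b-a^T\bar c$. Both ellipsoids lie in $P$, so

$$h+a^Td\ge\|q\|,\qquad h-a^Td\ge\|Sq\| .$$

Adding these gives $h\ge\|\frac12(I+S)q\|$. Multiplying them gives $h^2\ge q^TSq+(a^Td)^2$. Hence $P$ contains $E(\bar c,\Sigma_1)$ and $E(\bar c,\Sigma_2)$, where

$$\Sigma_1=\tfrac14B(I+S)^2B,\qquad \Sigma_2=BSB+dd^T .$$

Now

$$S\preceq\tfrac14(I+S)^2\preceq\tfrac12(I+S^2),\qquad \|\bar c\|^2+\|d\|^2=\tfrac12(\|c\|^2+\|c'\|^2),$$

and $\det(BSB)^2=\det\Sigma\,\det\Sigma'$. It follows that, for $i=1,2$,

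$$J(P)\le J(\bar c,\Sigma_i)\le\tfrac12\big(J(P)+J(P')\big)-\log\frac{\det\Sigma_i}{\det(BSB)} .$$

It remains to show that one of the two determinant ratios is at least $9/8$.

The first ratio is the product of $(1+\kappa)^2/(4\kappa)\ge1$ over the eigenvalues $\kappa$ of $S$. It is at least $9/8$ if some $\kappa\le\frac12$.

Otherwise $S\succeq\frac12I$. The second ratio is $1+w^TS^{-1}w$, where $w=B^{-1}d$. Since $c\notin E(c',\Sigma')$, one has $\|S^{-1}w\|>\frac12$. Thus $w^TS^{-1}w\ge\frac12\|S^{-1}w\|^2>\frac18$. $\square$

The total possible rise in the potential is governed by the following quantity, which takes the place of $n$.

**Definition 3.3** The *effective dimension* $N(x,\delta)$ is the least integer $K\ge1$ for which some symmetric matrix $Q\succeq I$ satisfies

$$\log\det Q\le K,\qquad a_t^TQ^{-1}a_t\le\tfrac14\delta^2K\quad\forall t\in T_+ .\qquad\square \tag{4}$$

The same $Q$ serves for every larger $K$, and $N(x,\delta)$ is non-increasing in $\delta$.

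For $\beta>0$, a vector function on $[0,1]^p$ is said to have *$C^\beta$ norm at most $M$* if its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ have norm at most $M$, and those of the highest order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$. Thus $\beta=1$ means bounded and Lipschitz.

**Proposition 3.4** Let $\|a_t\|\le M$ on $T_+$, where $M>0$. Then

$$N(x,\delta)\le\big\lceil\min\{4M^2/\delta^2,\ n\log(1+4M^2/\delta^2)\}\big\rceil .$$

If also $T=[0,1]^p$, and $t\mapsto a_t$ has $C^\beta$ norm at most $M$, then

$$N(x,\delta)\le C\,(1+M/\delta)^{2p/(p+2\beta)},$$

where $C$ depends only on $p$ and $\beta$.

**Proof.** For the first bound take $Q=I$, or $Q=(1+4M^2/\delta^2)I$.

For the second, let $C$ denote constants depending only on $p$ and $\beta$. Let $V_j$ be spanned by $a_\circ$ and the Taylor coefficients of $t\mapsto a_t$, of orders below $\beta$, at the centres of all dyadic cubes in $T$ of side at least $2^{-j}$. These spaces are nested, and by Taylor's theorem

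$$\dim V_j\le C2^{jp},\qquad \operatorname{dist}(a_t,V_j)\le CM2^{-j\beta}\quad\forall t\in T_+ .$$

Put $V_{-1}=\{0\}$. The component of $a_t$ in $V_j\cap V_{j-1}^\perp$ then has norm at most $CM2^{-j\beta}$.

Fix $k\ge0$. Let $Q$ be the identity on $V_k^\perp$, and $2^{(2\beta+1)(k-j)}$ times the identity on $V_j\cap V_{j-1}^\perp$ for $0\le j\le k$. Then

$$a_t^TQ^{-1}a_t\le CM^22^{-2k\beta}\Big(1+\sum_{j\le k}2^{j-k}\Big)\le CM^22^{-2k\beta},$$

$$\log\det Q\le C\sum_{j\le k}(k-j)2^{jp}\le C2^{kp}.$$

Hence $N(x,\delta)\le C\max\{2^{kp},\ (M/\delta)^22^{-2k\beta}\}$. Choose the least $k$ with $2^{k(p+2\beta)}\ge(1+M/\delta)^2$. $\square$

## 4 An $L_\infty$-norm algorithm using one maximizer at a time.

The problem is accessed only as follows.

**Assumption 4.1** A *call* at $(x,t)$ returns one global maximizer $\tau(x)$ of $g(x,\cdot)$ over $T$. It also returns the values and gradients of $f$ at $x$, and of $g$ at $(x,t)$ and $(x,\tau(x))$. $\square$

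Nothing is assumed about which maximizer is returned. One call determines $\phi(x)$, and an index in $T_+$ attaining it.

The algorithm keeps a tolerance $\delta$ and a curvature estimate $\ell$, both initially $1$. The starting point $x^{(0)}$ and the initial $\mu>0$ are arbitrary. At the current iterate $x$, for a finite set $A\subset T_+$, define

$$r=\delta/\ell,\qquad \psi_A(s)=\max_{t\in A}\,(a_t^Ts-b_t),\qquad P_K(A)=\big\{u:\psi_A(ru/\sqrt K)\le-\tfrac12\delta r\big\}.$$

Criticality is tested with the quadratic programme

$$\min\|s\|^2\quad\text{subject to}\quad\psi_A(s)\le-\delta r. \tag{5}$$

Suppose (5) has no feasible point with $\|s\|\le r$. The minimax theorem then gives weights on $A$ with

$$r\Big\|\sum\lambda_ta_t\Big\|+\sum\lambda_tb_t<\delta r. \tag{6}$$

As $r\le\delta$, these weights certify that $x$ is $\delta$-critical. If (5) does have such a point, every $P_K(A)$ has non-empty interior.

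**Algorithm Summary** (one iteration):

1. Set $K=1$, and let $A$ consist of one index attaining $\phi(x)$.

2. If (5) has no feasible point with $\|s\|\le r$, find weights satisfying (6) and end the iteration with a *certificate*. In that case halve $\delta$ if $\lambda_\circ\ge\frac12$, and otherwise double $\mu$ and reset $\delta=\ell=1$.

3. While $J(P_K(A))>2K$, double $K$. Let $c$ be the centre of $P_K(A)$, and put $s=rc/\sqrt K$.

4. Find $\phi(x+s)$, and an index $t$ attaining it. If
$$\phi(x+s)\le\phi(x)-\tfrac14\delta r, \tag{7}$$
replace $x$ by $x+s$ and $\delta$ by $\min\{1,2\delta\}$, and end the iteration with a *success*.

5. Evaluate $a_t$ and $b_t$ at $x$. If $a_t^Ts-b_t\le-\frac12\delta r$, double $\ell$ and end the iteration. Otherwise add $t$ to $A$ and return to step 2.

The parameter $\mu$ is said to be *held fixed* if step 2 halves $\delta$ regardless of $\lambda_\circ$.

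Since $\|c\|^2\le J(P_K(A))\le2K$, every trial step satisfies

$$\|s\|\le\sqrt2\,r. \tag{8}$$

When $\ell$ is doubled, the failure of (7) and the test in step 5 together give

$$G_t(x+s)-G_t(x)-a_t^Ts>\tfrac14\delta r. \tag{9}$$

## 5 Convergence.

The cost of one iteration is bounded first.

**Proposition 5.1** Each iteration is finite, and uses at most $81N(x,\delta)$ calls.

**Proof.** The number $N=N(x,\delta)$ is finite by proposition 3.4. Whenever step 3 is reached there is an $s^*$ with $\|s^*\|\le r$ and $\psi_A(s^*)\le-\delta r$.

Let $K\ge N$, take $Q$ from (4), and put $u^*=\sqrt Ks^*/r$. For $u\in E(u^*,Q^{-1})$,

$$\psi_A(ru/\sqrt K)\le-\delta r+\frac r{\sqrt K}\cdot\frac{\delta\sqrt K}2=-\tfrac12\delta r .$$

So this ellipsoid lies in $P_K(A)$. As $\operatorname{tr}Q^{-1}\le n$,

$$J(P_K(A))\le\|u^*\|^2+\log\det Q\le2K .$$

Thus $K$ is doubled only when $K<N$, and it stays below $2N$.

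Each index added in step 5 cuts off the current centre. By proposition 3.2, successive trials with the same $K$ have values of $J$ which increase by more than $\frac15$. These values lie in $[0,2K]$, so there are at most $10K$ such trials. Summing over the powers of two below $2N$ gives at most $40N$ trials. Each trial uses at most two calls, and step 1 uses one. $\square$

**Theorem 5.2** Given:

1. $f$ and $g$ are continuously differentiable, and $T$ is compact.
2. Assumption 4.1 holds.

If $\mu$ is changed finitely often, every cluster point of the iterates $x^{(k)}$ is stationary for (1), and critical for $\phi$ with the final $\mu$. Otherwise no cluster point of the iterates at which $\mu$ is doubled is regular. In particular, the first case occurs if the iterates are bounded and all their cluster points are regular.

**Proof.** When $\mu$ is doubled, $\mu(1-\lambda_\circ)>\mu/2$. The second assertion therefore follows from item 3 of proposition 2.2, and it implies the third.

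For the first assertion, discard the iterations up to the last change of $\mu$. Let $x^*$ be a cluster point. By (7), $\phi(x^{(k)})$ decreases to $\phi(x^*)$. Every certificate now has $\lambda_\circ\ge\frac12$. By item 2 of proposition 2.2, it suffices to show that for each $\rho\in(0,1)$ a certificate with $\delta\le\rho$ occurs in the ball $U=\{x:\|x-x^*\|\le4\rho\}$.

Suppose this fails for some $\rho$. Choose $k_1$ with

$$\|x^{(k_1)}-x^*\|\le\rho,\qquad \phi(x^{(k_1)})-\phi(x^*)\le\rho^2/12 .$$

Consider the iterations from $k_1$ onwards, for as long as they start in $U$. In these, $\delta$ is halved only when it exceeds $\rho$. So once $\delta>\rho/2$ this remains true, and until then each success doubles $\delta$.

By (8), the steps taken with $\delta\le\rho/2$ have total length at most $\sqrt2\rho$. By (7) and (8), every other step $s$ reduces $\phi$ by at least $\rho\|s\|/12$, so these steps have total length at most $\rho$. As $2+\sqrt2<4$, the iterates never leave $U$. Hence $\delta$ is bounded away from zero.

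The trial points now lie in a bounded set. On it the gradients $\nabla G_t$ are uniformly continuous, uniformly in $t$. The left side of (9) is therefore $o(r)$ uniformly. Since $r\le1/\ell$, it follows that $\ell$ is doubled finitely often.

Each success then reduces $\phi$ by at least a fixed amount, so there are finitely many successes. All later iterations halve $\delta$, which is a contradiction. $\square$

**Theorem 5.3** Given the hypotheses of theorem 5.2, and:

1. $\mu$ is held fixed, and $\phi(x^{(0)})-\inf\phi\le\Delta$.
2. For every $t\in T_+$, $\nabla G_t$ is $L$-Lipschitz and has norm at most $M$ on $\mathbb R^n$.

Let $0<\epsilon\le1$ and $\bar\ell=\max\{1,8L\}$. Then the algorithm certifies an $\epsilon$-critical point within

$$81\Big(\frac{32\bar\ell\Delta}{\epsilon^2}+\log_2\frac{4\bar\ell}{\epsilon}\Big)\sup_xN(x,\epsilon/2) \tag{10}$$

calls. Suppose in addition:

3. $T=[0,1]^p$, and $t\mapsto\nabla G_t(x)$ has $C^\beta$ norm at most $M$ for every $x$.

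Then the number of calls is at most $C\epsilon^{-2-2p/(p+2\beta)}$, where $C$ depends only on $p,\beta,L,M$ and $\Delta$.

**Proof.** By (8), the left side of (9) is at most $Lr^2$. So $\ell$ is doubled only when $\ell<4L$. Thus $\ell\le\bar\ell$, and there are at most $\log_2\bar\ell$ doublings.

Up to and including the first certificate with $\delta\le\epsilon$, every iteration has $\delta>\epsilon/2$. By (7), the number $k_s$ of successes in this period is at most $16\bar\ell\Delta/\epsilon^2$.

Each success at most doubles $\delta$, and each certificate halves it. There are therefore at most $k_s+\log_2(2/\epsilon)+1$ certificates. Proposition 5.1 now gives (10), and proposition 3.4 gives the last statement. $\square$

If $\mu$ is adjusted and changes finitely often, the theorem applies from its last change onwards. The point found then satisfies the approximate Karush–Kuhn–Tucker conditions of proposition 2.2.

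Without item 3, the bound (10) is still $O(\epsilon^{-2}\min\{\epsilon^{-2},\,n\log(2/\epsilon)\})$. The same algorithm thus recovers the subgradient and cutting plane orders.

## 6 Optimality of the rate.

Fix $p\ge1$ and positive $\beta,\mu,L,M,\Delta$. Let $\mathcal P$ be the class of problems satisfying items 1–3 of theorem 5.3 with $x^{(0)}=0$.

**Theorem 6.1** There is a constant $c_0>0$ such that, for every sufficiently small $\epsilon$, the following holds in some dimension $n$ bounded by a polynomial in $1/\epsilon$. For any deterministic or randomized algorithm making at most

$$c_0\,\epsilon^{-2-2p/(p+2\beta)}$$

calls, there are a problem in $\mathcal P$ and a choice of maximizers $\tau$ for which the output is $\epsilon$-critical with probability less than $\frac12$. The problem is $C^\infty$, and is regular at every point.

The proof occupies the rest of this section. Multiplying $f$ by $\kappa\le1$ and $g$ by $2\kappa/\mu$ converts a problem with penalty parameter $2$ into one with parameter $\mu$, and multiplies each $G_t$ by $\kappa$. An $\epsilon$-critical point of the new problem is $(\epsilon/\kappa)$-critical for the old. It therefore suffices to treat $\mu=2$, with values of $L,M,\Delta$ depending only on $p$ and $\beta$. Below, $C$ denotes constants of that kind. Put

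$$\eta=8\epsilon,\qquad D=\lfloor\eta^{-2}\rfloor,\qquad m=\lfloor\eta^{-2p/(p+2\beta)}\rfloor .$$

The problem will contain $D$ hidden directions. Each is disclosed only after most of $m$ hidden signs have been found.

Fix $C^\infty$ functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\Psi$ is non-decreasing, and equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
- $\Phi$ is bounded, non-negative and non-decreasing, with $\Phi'\ge1$ on $[-1,1]$.
- $\sigma$ is non-increasing, bounded below, and zero on $[-\frac12,\frac12]$, with $\sigma'\le-1$ on $(-\infty,-1]\cup[1,2]$.

Take $m$ disjoint open subcubes of $T$ of side $1/\lceil m^{1/p}\rceil$. Let $\chi_1,\dots,\chi_m$ be rescaled copies of one $C^\infty$ function with range $[-1,1]$, compactly supported in the respective subcubes.

Let $\xi_1,\dots,\xi_D\in\{\pm1\}^m$. For $y\in\mathbb R^D$ and $z\in\mathbb R^m$, with $y_0=2$, define

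$$\gamma_j=\Psi(y_{j-1})\big(1-\Psi(y_j)\big),\qquad \alpha_j=\frac{2\gamma_j^2}{1+\|\gamma\|^2},$$

$$u=\sqrt m\,z-\sum_{j=1}^D\alpha_j\xi_j,\qquad \Theta_j=1-\Psi\big(16\|z-\xi_j/\sqrt m\|^2\big),$$

$$F_0(y)=\sum_{j=1}^D\sigma(y_j)-\sum_{j=1}^{D-1}\Phi(y_j)\Psi(y_{j+1}),$$

$$F(y,z,t)=C_2F_0(y)-\sum_{j=1}^D\alpha_j\Theta_j\Phi(y_j)+C_1\sum_{i=1}^m\chi_i(t)u_i. \tag{11}$$

The maximum of the last term over $t$ is $C_1\|u\|_\infty$.

Let $e_1,\dots,e_D$ be unit vectors in $\mathbb R^d$, and put $\rho=C_3\sqrt D$. For $X=(X_1,\dots,X_D)\in(\mathbb R^d)^D$ define

$$y_j(X)=\big(1-\Psi(\|X\|^2/\rho^2)\big)\,e_j^TX_j,$$

$$W(X,z,t)=F(y(X),z,t)+\tfrac14\rho^2\Big(\sqrt{1+\|X\|^2/\rho^2}-1\Big). \tag{12}$$

The SIP has variables $x=(\eta X,\eta z,\zeta)$, and

$$f(x)=\zeta,\qquad g(x,t)=\eta^2W(X,z,t)-\zeta. \tag{13}$$

The absolute constants $C_1,C_2,C_3$ are chosen, in that order, in the proof of proposition 6.3. The dimension $d$ is chosen last.

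To define $\tau(x)$, take the least $i$ with $|u_i|=\|u\|_\infty$. Return a fixed point at which $\chi_i=1$ if $u_i\ge0$, and a fixed point at which $\chi_i=-1$ otherwise.

**Proposition 6.2** Problem (13) is regular everywhere, and lies in $\mathcal P$ with $L,M,\Delta\le C$.

**Proof.** Increasing $\zeta$ reduces every constraint, which gives regularity.

Each $\gamma_j$ involves only two adjacent coordinates. So the map $y\mapsto\gamma$, and hence also $y\mapsto\gamma/\sqrt{1+\|\gamma\|^2}$, has first and second derivatives bounded independently of $D$. The $\alpha_j$ are twice the squares of the components of the latter map. By the Cauchy–Schwarz inequality, their derivatives along any unit vector satisfy

$$\sum_j\big(|\alpha_j|+|\alpha_j'|+|\alpha_j''|\big)\le C .$$

Consequently $\sum_j\alpha_j\Theta_j\Phi(y_j)$ and each $\sum_j\alpha_j\xi_{ji}$ are bounded by $C$, as are their gradients and Hessians.

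The function $F_0$ has a bounded tridiagonal Hessian, and satisfies $\|\nabla F_0\|\le C\sqrt D$, $F_0\ge-CD$ and $F_0(0)=0$. The first and second derivatives of $X\mapsto y(X)$ are bounded by $C$ and $C/\rho$ respectively, with $C$ independent of $\rho$. At most one $\chi_i$ is non-zero at any $t$. Therefore, with respect to $(X,z)$,

$$\|\nabla^2W\|\le C,\qquad \|\nabla W\|\le C(\sqrt D+\sqrt m)\le C/\eta .$$

Since $\nabla G_t=(2\eta\nabla W,-1)$ for $t\in T$, item 2 holds.

The part of $\nabla G_t$ which depends on $t$ is a sum of the $\chi_i(t)$ with vector coefficients of norm at most $C\eta\sqrt m$. The supports are disjoint, so its $C^\beta$ norm is at most $C\eta\,m^{1/2+\beta/p}\le C$. This gives item 3.

Finally $\phi\ge\eta^2\max_tW\ge-C\eta^2D$ and $\phi(0)\le C\eta^2$, which gives item 1. $\square$

**Proposition 6.3** No point with $|y_D(X)|<1$ is $\epsilon$-critical for (13).

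**Proof.** Suppose (2) holds at such a point, with $\epsilon\le\frac12$. Its $\zeta$ component gives $2\sum_{t\in T}\lambda_t\ge\frac12$. Normalizing the $\lambda_t$ with $t\in T$ yields weights $\omega$ on $T$ for which

$$\Big\|\sum_t\omega_t\nabla W(X,z,t)\Big\|\le\tfrac14,\qquad \max_tW-\sum_t\omega_tW(X,z,t)\le1. \tag{14}$$

If $\|X\|>\rho$, the last term of (12) has gradient of norm at least $\rho/(4\sqrt2)$. The $X$-gradient of the first term has norm at most $C\sqrt D$, with $C$ independent of $C_3$. For large $C_3$ this contradicts (14), so $\|X\|\le\rho$.

It now suffices to find $j$ with

$$y_j\le2\qquad\text{and}\qquad\sum_t\omega_t\,\frac{\partial F}{\partial y_j}\le-1. \tag{15}$$

For then the derivative of $\sum\omega_tW$ along $e_j$ in the block $X_j$ is at most $-1+\frac12$, contrary to (14).

Choose $C_2$ to exceed by one a bound on the $y$-gradient of the sum of the last two terms of (11). Then (15) holds for any $j$ with $y_j\le2$ and $\partial F_0/\partial y_j\le-1$. Suppose there is no such $j$.

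Every term of $F_0$ is non-increasing in each coordinate. Hence each $y_j$ lies in $(-1,1)\cup(2,\infty)$, and $|y_j|<1$ excludes $y_{j+1}>2$. So for some $k\le D$,

$$y_j>2\quad(1\le j<k),\qquad |y_j|<1\quad(j\ge k).$$

Near this $y$, $\alpha_k=1$ and the other $\alpha_j$ vanish. In particular $u=\sqrt m\,z-\xi_k$.

Put $\pi_i=\sum_t\omega_t\chi_i(t)$, and let $C_0$ be an absolute bound on $\Phi\,\|\nabla\Theta_k\|$. The $z$ component of (14) gives

$$C_1\|\pi\|_1\le C_1\sqrt m\,\|\pi\|\le C_0+1 .$$

Choose $C_1=\max\{8,\,2C_0+2\}$, so that $\|\pi\|_1\le\frac12$. The second inequality of (14) then gives

$$1\ge C_1\big(\|u\|_\infty-\pi^Tu\big)\ge4\|u\|_\infty .$$

Thus $\|z-\xi_k/\sqrt m\|\le\frac14$, and so $\Theta_k=1$. It follows that $\partial F/\partial y_k\le-\Phi'(y_k)\le-1$ for every $t$, which is (15) with $j=k$. $\square$

**Proof of theorem 6.1.** Choose all the $\xi_j$ and $e_j$ independently and uniformly. Put $q_0=\lfloor m/120\rfloor$ and $q=\lfloor q_0D/2\rfloor$. Then $q$ has the order stated in the theorem. By averaging over an algorithm's random choices, it suffices to show that a deterministic algorithm making at most $q$ calls succeeds with probability at most $\frac25$.

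The algorithm is run against simulated answers, in phases $k=1,\dots,D$. A call in phase $k$ is a *hit* if $\|z-\xi_k/\sqrt m\|^2\le\frac18$.

- A hit is answered from (13) with $e_j$ and $\xi_j$ replaced by zero for $j>k$. The phase then ends.
- Any other call is answered in the same way, but with $e_k$ and $\Theta_k$ also replaced by zero.

The simulation stops if phase $D$ ends.

*Agreement with the true answers.* Suppose a call in phase $k$ has $|y_j(X)|<\frac12$ for all $j\ge k$. Near that point, $\sigma(y_j)=\Psi(y_j)=0$ for $j\ge k$, and $\alpha_j=0$ for $j>k$. So $W$ does not involve $e_j$ or $\xi_j$ for $j>k$. It involves $e_k$ only through $\alpha_k\Theta_k\Phi(y_k)$, and $\Theta_k$ vanishes near any call which is not a hit. The simulated answer is therefore correct.

The simulation does not use $e_j$ before answering the hit which ends phase $j$. Hence the event that a given call, or the output, is made in a phase $k\le j$ does not depend on $e_j$. Nor does the point chosen on that event. Given all the other random variables, $y_j$ then has mean square at most $2\rho^2/d$, so $|y_j|\ge\frac12$ with probability at most $8\rho^2/d$.

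Take $d=\lceil40\rho^2(q+1)D\rceil$. With probability at least $\frac45$, none of these exceptions occurs. All simulated answers are then correct, and the output has $|y_D|<\frac12$ unless phase $D$ has ended.

*Length of a phase.* Condition on $e_j$ and $\xi_j$ for $j<k$. These determine the simulation up to the start of phase $k$. Imagine answering each of the next $q_0$ calls as if it were not a hit; this agrees with the simulation until the first hit. The signs $\xi_{ki}$ are exposed only as they are needed.

At each call $u=\tilde u-\alpha_k\xi_k$, where $\tilde u$ and $\alpha_k\ge0$ are determined by the call and the conditioning. First expose the sign belonging to the subcube containing $t$, if there is one. Next list the unexposed indices by decreasing $|\tilde u_i|$, breaking ties by increasing $i$. Expose their signs in this order until one has $|u_i|=|\tilde u_i|+\alpha_k$, or the list is exhausted.

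No later index in the list can be the least maximizer of $|u_i|$. The exposed signs therefore determine the whole answer. Each exposure from the list stops the search with probability at least $\frac12$, so a call exposes at most three signs on average. By Markov's inequality, the $q_0$ calls expose more than $m/2$ signs with probability at most $\frac1{20}$.

A hit requires that at most $m/8$ indices have $z_i\xi_{ki}\le0$. The unexposed signs are independent and uniform. While at least $m/2$ of them remain, Hoeffding's inequality bounds the probability that the next call is a hit by $\exp(-m/16)$. So, for small $\epsilon$, phase $k$ ends within $q_0$ calls with probability at most

$$\tfrac1{20}+m\exp(-m/16)\le\tfrac1{10}.$$

If all $D$ phases end within $q$ calls, at least $D/2$ of them last at most $q_0$ calls. By Markov's inequality this has probability at most $\frac15$.

With probability at least $\frac35$, therefore, the true run coincides with the simulation and its output has $|y_D|<\frac12$. By proposition 6.3 that output is not $\epsilon$-critical. $\square$

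## 7 Conclusion.

For the modified algorithm, the conclusion of the Price–Coope theorem holds with one global maximizer per trial point. Neither bounded iterates nor finitely many maximizers are required. If the penalty parameter changes finitely often, the cluster points are also feasible.

Under the conditions of theorem 5.3, the dimension-free cost of finding an $\epsilon$-critical point is of exact order $\epsilon^{-2-2p/(p+2\beta)}$ calls, and randomization does not reduce it. The exponent lies strictly between the value $2$ for smooth minimization and the value $4$ for weakly convex minimization, and depends only on $p/\beta$.

These results assume exact maximizers and exact solutions of the convex subproblems. The lower bound applies to the calls of assumption 4.1, and does not cover a subalgorithm which returns many maximizers at unit cost. No local superlinear rate is claimed.
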